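# A NOTE ON THE NUMBER OF ARMS NEEDED IN DISCOUNTED BANDITS WITH SIMPLE HYPOTHESES

Claude

*Autonomous unpublished manuscript*

A discounted bandit with finitely many arms, payoffs in $[0,1]$ and effective horizon $N$ is governed by one of $k$ simple hypotheses. We ask how much is lost by keeping only $m$ arms, chosen with knowledge of the prior and the discount factor. The loss is measured by the worst-case ratio of the resulting regret to one plus the Bayes regret. For $k=2$ and fixed $m$, this ratio has order $N^{1/2}$ if $m=2$, $(\log N)^{1/j}$ if $m=2j+1$, and $(\log N/\log\log N)^{1/j}$ if $m=2j+2$, where $j\ge1$. The upper bounds are attained by designs with at most $m-1$ thresholds, and the lower bounds by Bernoulli arms. For every fixed $k\ge2$, the ratio stays bounded if and only if $m$ is at least of order $\log\log N$.

*Key words and phrases.* Bayes sequential design, dependent arms, threshold design, Hellinger integral, regret.

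## 1. Introduction

Each day a player chooses an arm from a finite set $A$, observes its outcome, and receives a payoff in $[0,1]$ determined by that outcome. The distributions of all the arms are specified by one of the simple hypotheses $H_0,\dots,H_{k-1}$, which have positive prior probabilities $s_0,\dots,s_{k-1}$. Outcomes are independent given the hypothesis, and payoffs are discounted by a factor $\beta\in(0,1)$. A player who knew the hypothesis would need only $k$ of the arms. The others may still be worth choosing for the information they give.

The case of two arms and two hypotheses is well understood. Feldman (1962) solves the symmetric problem, and Kelley (1974) treats general Bernoulli arms over a finite horizon. Kakigi (1983) proves that a single threshold on the posterior probability is optimal for discounted Bernoulli arms. Keener (1985) allows two general experiments and expresses the threshold through ladder variables. For more arms, Agrawal, Teneketzis and Anantharam (1989) and Graves and Lai (1997) find the logarithmic term of the regret of a fixed problem as the horizon grows. With $k$ hypotheses, their linear program has a solution using at most $k-1$ inferior arms per hypothesis. Wagenmaker and Foster (2023) study when such asymptotics take effect.

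Several restrictions on designs have also been studied. Perchet, Rigollet, Chassang and Snowberg (2016) limit the number of batches. Cheung, Simchi-Levi and Wang (2017) limit the number of changes of action, under finitely many hypotheses. Zhou, Kozdoba and Mannor (2025) select a small set of arms, as we do, but judge it by the best mean payoff it contains. By that criterion $k$ arms would always suffice here.

We determine how far Kakigi's theorem extends, even approximately, when more arms are offered. Let $R^*$ be the Bayes regret. Let $R_m$ be the least regret attainable with a *menu* of at most $m$ arms. The menu is fixed before play but may depend on the whole problem, including the prior and $\beta$. Put
$$N=\frac1{1-\beta},\qquad T=\log N,\qquad \rho_k(m)=\sup\frac{R_m}{1+R^*},$$
where the supremum is over all problems with $k$ hypotheses and discount factor $\beta$. For two hypotheses and $N\to\infty$ we obtain the following orders.

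| $m$ | 2 | 3 | 4 | 5 | 6 | $\cdots$ |
|---|---|---|---|---|---|---|
| $\rho_2(m)$ | $\sqrt N$ | $T$ | $T/\log T$ | $\sqrt T$ | $\sqrt{T/\log T}$ | $\cdots$ |

The result is uniform in $m$. Write
$$F(j,\Lambda)=\Big(\frac1j+\frac j{\log T}\Big)\Lambda^{1/j}.$$
For large $N$ and $1\le j\le\frac12\log T$ we have, up to absolute constants,
$$\rho_2(2j+1)\asymp F(j,T),\qquad \rho_2(2j+2)\asymp F(j,T/\log T).\tag{1.1}$$

The upper bounds, proved in Section 3, use *$m$-interval designs*. These divide the range of the posterior probability into at most $m$ intervals and assign an arm to each. Kakigi's design is the case $m=2$. The lower bounds, proved in Section 4, use Bernoulli arms and a uniform prior, and apply to every design with a menu of $m$ arms. Thus no fixed number of thresholds guarantees a constant multiple of the Bayes regret, even for Bernoulli arms under two hypotheses.

For fixed $k\ge2$ and $j\ge1$ we also show that $\rho_k(k+k(k-1)j)=T^{1/j+o(1)}$. For fixed $k$, order $\log\log N$ arms are necessary and sufficient for a bounded ratio. When $k\ge3$ we obtain the exponent at these menu sizes, but not the exact order.

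The proofs use the Hellinger integrals of Chernoff (1952). Matching their order to a log-odds level has a precedent in the fixed-sample work of Pensia, Jog and Loh (2024). The randomly shifted geometric grid of Section 3 is borrowed from online bidding; see Chrobak, Kenyon, Noga and Young (2008).

## 2. Preliminaries

Let $p_\theta^a$ be the density of the outcome of arm $a$ under $H_\theta$. The *gap* $g_\theta(a)$ is the largest mean payoff in $A$ under $H_\theta$, minus the mean payoff of $a$. Put $c_\theta=s_\theta g_\theta$. A design $D$ chooses an arm $a_t$ after seeing $t$ outcomes, $t=0,1,\dots$. Maximizing its expected discounted payoff is the same as minimizing its regret
$$R(D)=\sum_\theta E_\theta\sum_t\beta^tc_\theta(a_t).$$
For nonempty $B\subset A$, let $R(B)$ be the least regret among designs using only arms of $B$. The minimum exists because a discounted problem with bounded rewards and finitely many actions has an optimal stationary plan (Blackwell, 1965). Thus $R^*=R(A)$ and $R_m=\min_{|B|\le m}R(B)$.

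Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $k$, as does the meaning of "large $N$".

For $\eta\ne\theta$, let $Z_t^{\theta\eta}$ be the log-likelihood ratio of $H_\theta$ to $H_\eta$ from the first $t$ outcomes. It starts at $0$ and may be infinite. Superscripts are dropped when the pair is understood. For an event $G$ determined by these outcomes, $E_\theta[e^{-Z_t};G]\le P_\eta(G)$, with equality if the likelihood of $H_\theta$ is positive on $G$. Hence, for any stopping time $\tau$ and any $K>0$,
$$E_\theta[e^{-Z_\tau};\tau<\infty]\le1,\qquad P_\theta(Z_t\le-K\text{ for some }t)\le e^{-K}.\tag{2.1}$$

Say that $H_\theta$ *leads* if it has the greatest likelihood, with ties going to the smallest index. Put
$$Q_t^\theta=c_\theta(a_t)+\sum_{\eta\ne\theta}e^{-Z_t^{\theta\eta}}c_\eta(a_t),\qquad R^\theta(D)=E_\theta\sum_t\beta^tQ_t^\theta\,1\{H_\theta\text{ leads at }t\}.$$
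The same change of measure gives
$$R(D)=\sum_\theta R^\theta(D),\qquad R(D)\ge E_\theta\sum_t\beta^tQ_t^\theta\quad\text{for each }\theta.\tag{2.2}$$

For $L\ge2$ define
$$J_L(a)=J_L^{\theta\eta}(a)=1-\beta\int(p_\theta^a)^{1-1/L}(p_\eta^a)^{1/L}.$$
As a function of $1/L$, this extends to a concave function on $[0,1]$ that is at least $1-\beta$. Consequently
$$1/N\le J_L\le2J_2,\qquad J_L\le(L'/L)J_{L'}\quad\text{for }L\le L'.\tag{2.3}$$
Also, $J_2$ is symmetric in $\theta$ and $\eta$.

Under $H_\theta$, the conditional expected decrease of $\beta^te^{-Z_t/L}$ in one step is $\beta^te^{-Z_t/L}J_L(a_t)$. Since $E_\theta\beta^te^{-Z_t/L}\le\beta^t\to0$, telescoping gives
$$E_\theta\sum_{t<\tau}\beta^te^{-Z_t/L}J_L(a_t)=1-E_\theta[\beta^\tau e^{-Z_\tau/L};\tau<\infty].\tag{2.4}$$
In particular, every design satisfies
$$E_\theta\sum_t\beta^te^{-Z_t/L}J_L(a_t)=1.\tag{2.5}$$

**LEMMA 1.** *Let $K>0$, and let $\tau$ be a stopping time with $Z_t>-K$ for $t<\tau$. Put $p=P_\theta(\tau=\infty\text{ or }Z_\tau\ge L)$. Then*
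$$E_\theta\sum_{t<\tau}\beta^tJ_L(a_t)\ge e^{-K/2}p/8.$$

**PROOF.** By Hölder's inequality and (2.1),
$$E_\theta[e^{-Z_\tau/L};\tau<\infty,\ Z_\tau<L]\le(1-p)^{1-1/L}\le1-p/2.$$
So the right side of (2.4) is at least $p/2-p/e\ge p/8$. On the left side, $e^{-Z_t/L}\le e^{K/2}$. □

This yields our basic lower bound on regret.

**THEOREM 1.** *Fix $\theta\ne\eta$ and a menu $B$. Suppose that $2\le M_0\le\dots\le M_q$ and $d_0,\dots,d_q\ge0$ satisfy*
$$\sum_{l\ge i}d_lJ_{M_l}(a)\le c_\theta(a)+e^{-M_i}c_\eta(a)\qquad(0\le i\le q,\ a\in B).$$
*Then $R(B)\ge\frac1{22}\sum_id_i$.*

**PROOF.** Take a design $D$ using only $B$. Let $\tau_i$ be the first time that $Z_t\ge M_i$ or $Z_t\le-\log4$. By (2.1), Lemma 1 applies with $L=M_i$ and $p\ge3/4$, and its bound is at least $3/64>1/22$.

The $\tau_i$ are nondecreasing. If $i$ is the least index with $t<\tau_i$, then $Z_t<M_i$, so the hypothesis gives $\sum_{l:\,t<\tau_l}d_lJ_{M_l}(a_t)\le Q_t^\theta$. By (2.2),
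$$\sum_ld_l\,E_\theta\sum_{t<\tau_l}\beta^tJ_{M_l}(a_t)\le R(D).\tag{2.6}$$
The result follows. □

## 3. General form of nearly optimal designs

An arm that supplies information cheaply under $H_0$ may be expensive under $H_1$. It becomes affordable once the evidence for $H_0$ is strong enough. The designs below change arms at geometrically spaced values of the log-likelihood ratio.

**THEOREM 2.** *Let $k=2$, let $N$ be large, and let $1\le j\le\frac12\log T$. Put $\Lambda=T$ if $m=2j+1$, and $\Lambda=T/\log T$ if $m=2j+2$. In every problem some $m$-interval design $D$ satisfies*
$$R(D)\le C\,F(j,\Lambda)R^*+1,$$
*where $C$ is an absolute constant.*

We first select the arms. Take $(\theta,\eta)=(0,1)$ and $2\le L_0<T$. Put $L_i=L_0e^i$ and $n=\lceil\log(T/L_0)\rceil$, so that $L_n\ge T$. Let $C_i=c_0+e^{-L_i}c_1$. For $i=n-1,\dots,0$ in turn, define
$$d_i=\min_{a\in A}\frac{C_i(a)-\sum_{i<l<n}d_lJ_{L_l}(a)}{J_{L_i}(a)},\tag{3.1}$$
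and let $u_i$ be a minimizing arm. Since $C_i\ge C_{i+1}$, induction shows that $d_i\ge0$. Moreover,
$$\sum_{l\ge i}d_lJ_{L_l}(a)\le C_i(a)\quad\text{for all }a,\text{ with equality at }a=u_i.\tag{3.2}$$
Theorem 1 now gives
$$\sum_ld_l\le22R^*.\tag{3.3}$$
Let $u_n$ be a best arm under $H_0$.

Let $I\subset\{0,\dots,n\}$ contain $0$ and $n$. For $l<n$, write $l^+$ for the least member of $I$ exceeding $l$. When $Z_t\ge0$, *rule $I$* chooses $u_i$ for the largest $i\in I$ with $L_i\le Z_t$, and chooses $u_0$ if there is no such $i$.

**LEMMA 2.** *If $D$ follows rule $I$ whenever $H_0$ leads, then*
$$R^0(D)\le e\sum_ld_l\big(e^{l^+-l}+e^{L_0}\big)+s_1.$$

**PROOF.** Suppose $L_i\le Z_t<L_{i^+}$, where $i\in I$ and $i<n$. Then $Z_t<L_{l^+}$ for all $l$ with $i\le l<n$. By (3.2) and (2.3),
$$Q_t^0\le C_i(u_i)\le e\sum_ld_l\,e^{l^+-l}\,e^{-Z_t/L_{l^+}}J_{L_{l^+}}(a_t).$$
If $0\le Z_t<L_0$, then
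$$Q_t^0\le e^{L_0}C_0(u_0)\le e^{L_0+1}\sum_ld_l\,e^{-Z_t/L_l}J_{L_l}(a_t).$$
If $Z_t\ge L_n$, then $Q_t^0\le s_1/N$. Multiply by $\beta^t$, sum, and apply (2.5). □

**PROOF OF THEOREM 2.** Put $x=(\log T)/j\ge2$. Take $L_0=2$ for odd $m$ and $L_0=1+x/2$ for even $m$. For large $N$ we have $n\ge\frac12\log T$ and $F(j,\Lambda)\ge x^{-1}e^{3x/4}$. Using also $(2j)^{1/j}\le2$, we obtain in both cases
$$e^{L_0}\lesssim F(j,\Lambda),\qquad e^{n/j}\lesssim\Lambda^{1/j}.\tag{3.4}$$

Let $w=\lceil n/j\rceil+1$ and $v=\min(j,w)$. Draw $S$ uniformly from $\{0,\dots,v-1\}$, and put
$$I=\{0\}\cup\{\min(n,hw-S):1\le h\le j\}.$$
Then $|I|\le j+1$, and $n\in I$ because $jw-S>n$. For fixed $l$, the difference $l^+-l$ is at most the member of $\{1,\dots,w\}$ congruent to $-S-l$ modulo $w$. These members are distinct for distinct $S$. Hence
$$E_S\,e^{l^+-l}\le\frac{2e^w}v\lesssim\Big(\frac1j+\frac jn\Big)e^{n/j}\lesssim F(j,\Lambda).\tag{3.5}$$

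For even $m$, follow rule $I$ while $H_0$ leads. Otherwise follow the rule constructed in the same way with the hypotheses exchanged. The posterior probability of $H_0$ increases with $Z_t$, so this is a $(2j+2)$-interval design. By Lemma 2 and (3.3)–(3.5), its regret averaged over $S$ satisfies the required bound. Some value of $S$ therefore satisfies it.

For odd $m$, merge the two middle intervals by choosing the arm $u_0$ of (3.1) also when $-L<Z_t<0$, where $L=L_{0^+}$. Since $L_0=2$, (2.3), (3.2), (3.3) and the symmetry of $J_2$ give
$$c_0(u_0)+c_1(u_0)\le e^2C_0(u_0)\lesssim R^*J_2(u_0)\lesssim R^*L\,J_L^{10}(u_0).$$
On the altered interval, therefore, $Q_t^1\lesssim R^*L\,e^{-Z_t^{10}/L}J_L^{10}(a_t)$. By (2.5), this interval contributes at most a constant times $R^*L$ to the regret. The estimates for the other intervals are unchanged. Finally, (3.5) with $l=0$ gives $E_SL\lesssim F(j,\Lambda)$, and we average as before. □

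The construction also estimates the Bayes regret for two hypotheses and any number of arms. For $T>2$, take $L_0=2$, and let $\Delta$ be the sum of the weights (3.1) over both orderings of the hypotheses. Then (3.3) and Lemma 2, with $I=\{0,\dots,n\}$, give
$$\Delta/44\le R^*\le28\Delta+1.$$

With more hypotheses we must also decide in which order to gather evidence against the alternatives. An optimal design supplies a suitable order.

**THEOREM 3.** *Let $k\ge2$, $j\ge1$, $T\ge2$ and $m=k+k(k-1)j$. Then every problem satisfies*
$$R_m\le500\,k^{7/2}\,T^{1/j}R^*+k.$$

**PROOF.** Put $r=(T/2)^{1/j}$ and $L_i=2r^i$. Fix $\theta$ and run an optimal design. We arrange the pairs $(\eta,i)$, for $\eta\ne\theta$ and $0\le i<j$, in a list.

Suppose part of the list has been made and some pairs remain. For each $\zeta\ne\theta$, put $b_\zeta=L_i$ if $i$ is the least index with $(\zeta,i)$ unlisted. Put $b_\zeta=\infty$ if there is no such index. Let $\tau$ be the first time that some $Z_t^{\theta\zeta}$ is at least a finite $b_\zeta$, or that some $Z_t^{\theta\zeta}$ is at most $-\log(2k)$. By (2.1), the latter event ever occurs with $P_\theta$-probability less than $1/2$. Thus some $\eta$ with $b_\eta<\infty$ has
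$$P_\theta(\tau=\infty\text{ or }Z_\tau^{\theta\eta}\ge b_\eta)\ge1/(2k).$$
Append its first unlisted pair $(\eta,i)$, and record
$$\tau_{\eta i}=\tau,\qquad C_{\eta i}=c_\theta+\sum_{\zeta\ne\theta}e^{-b_\zeta}c_\zeta.$$

Along the list the stopping times are nondecreasing and the functions $C_{\eta i}$ are nonincreasing. Also, $C_{\eta i}(a_t)\le Q_t^\theta$ for $t<\tau_{\eta i}$. For each $\eta$, apply (3.1) with $j$, $C_{\eta i}$ and $J^{\theta\eta}$ in place of $n$, $C_i$ and $J$. This gives weights $d_{\eta i}\ge0$ and arms $u_{\eta i}$ satisfying (3.2). The argument for (2.6) applies to the times $\tau_{\eta i}$. With Lemma 1 it yields
$$\sum_id_{\eta i}\le16k\sqrt{2k}\,R^*\le23k^{3/2}R^*.\tag{3.6}$$

Now define a design $D$. When $H_\theta$ leads, find the first pair $(\eta,i)$ in its list with $Z_t^{\theta\eta}<L_{i+1}$, and choose $u_{\eta i}$. If there is no such pair, choose a fixed best arm under $H_\theta$; in that case $Q_t^\theta\le1/N$. This design uses at most $m$ arms.

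Suppose the pair found is $(\eta,i)$, and consider the numbers $b_\zeta$ recorded for it. If no pair for $\zeta$ precedes it, then $Z_t^{\theta\zeta}\ge0=b_\zeta-2$. Otherwise the preceding pairs were passed over, so $Z_t^{\theta\zeta}\ge b_\zeta$ if $b_\zeta$ is finite, and $Z_t^{\theta\zeta}\ge T$ if it is not. Hence, by (3.2) and (2.3),
$$Q_t^\theta\le e^2C_{\eta i}(u_{\eta i})+\frac1N\le e^3r\sum_ld_{\eta l}\,e^{-Z_t^{\theta\eta}/L_{l+1}}J_{L_{l+1}}^{\theta\eta}(a_t)+\frac1N.$$
By (2.5), $R^\theta(D)\le e^3r\sum_{\eta,l}d_{\eta l}+1$. Sum over $\theta$ and use (3.6). □

## 4. Applications to Bernoulli arms

We now apply Theorem 1 to show that the orders in Theorem 2 and the exponent in Theorem 3 cannot be improved. All arms in the examples are Bernoulli, with payoff equal to the outcome.

If $\beta\ge\frac12$ and the success probabilities of $a$ under $H_\theta$ and $H_\eta$ are $p,p'\in[\frac14,\frac12]$, then
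$$J_L(a)\asymp\frac1N+\frac{(p-p')^2}L\qquad(L\ge2).\tag{4.1}$$
To see this, put $\lambda=1/L$ and let $y=p_\eta^a/p_\theta^a\in[\frac12,2]$. Then $J_L=1/N+\beta E_\theta(1-\lambda+\lambda y-y^\lambda)$. By Taylor's theorem, the integrand is of order $\lambda(y-1)^2$.

**THEOREM 4.** *Let $N$ be large and $1\le j\le\frac12\log T$. Suppose either*

(a) *$k\ge2$, $m=k+k(k-1)j$ and $\Lambda=T/\log T$; or*

(b) *$k=2$, $m=2j+1$ and $\Lambda=T$.*

*Then there is a problem with Bernoulli arms and uniform prior in which*
$$R_m\gtrsim F(j,\Lambda)\,(N^{1/4}+R^*).$$

The problem depends on an integer $n\ge1$ for which $r=(\Lambda/16)^{1/n}\ge2$. Take $L_0=4\log T$ in case (a) and $L_0=4$ in case (b). Put
$$L_i=L_0r^i,\qquad U=N^{1/4},\qquad\gamma_i=U^{-1}e^{-L_i/2}\qquad(0\le i\le n),$$
so that $L_n=T/4$. Each arm has success probability $\frac12-g_\theta$ under $H_\theta$, as follows.

- The arm $W$ has $g_\theta=(\theta+1)L_0/U$ for every $\theta$.
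- For $\theta\ne\eta$ and $0\le i<n$, the arm $V(\theta,\eta,i)$ has $g_\theta=U\gamma_i^2/L_{i+1}$ and $g_\eta=\gamma_i$. It has $g_\zeta=\gamma_i/T$ for all other $\zeta$.
- For each $\theta$, the arm $X(\theta)$ has $g_\theta=0$, and $g_\zeta=\gamma_n$ for $\zeta\ne\theta$.

Because of the arms $X(\theta)$, these numbers are indeed the gaps. For large $N$ they are all at most $\frac14$, and
$$N\gamma_n^2=N^{1/4}\ge T^2,\qquad\gamma_i/\gamma_n\ge N^{1/16}\ge T\quad(i<n).\tag{4.2}$$
For a given pair $(\theta,\eta)$, put $\sigma(a)=\max(|g_\theta(a)-g_\eta(a)|,\gamma_n)$. By (4.1) and (4.2),
$$(g_\theta-g_\eta)^2/L\lesssim J_L\lesssim\sigma^2/L\qquad(2\le L\le T).\tag{4.3}$$

**LEMMA 3.** *In this problem $R^*\lesssim nU$.*

**PROOF.** When $H_\theta$ leads, let $z=Z_t^{\theta\eta}$ be the smallest of its log-likelihood ratios against the other hypotheses. Choose $W$ if $z<L_0$, choose $V(\theta,\eta,i)$ if $L_i\le z<L_{i+1}$, and choose $X(\theta)$ if $z\ge L_n$.

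For $z\ge L_i$ we have $e^{-z}\gamma_i\le U\gamma_i^2e^{-z/2}$. Thus (4.3) gives, in the three cases,
$$\begin{aligned}
Q_t^\theta&\lesssim L_0/U\lesssim Ue^{-z/L_0}J_{L_0}(a_t),\\
Q_t^\theta&\lesssim U\gamma_i^2/L_{i+1}+e^{-z}\gamma_i\lesssim Ue^{-z/L_{i+1}}J_{L_{i+1}}(a_t)+Ue^{-z/2}J_2(a_t),\\
Q_t^\theta&\lesssim e^{-z}\gamma_n\lesssim Ue^{-z/2}J_2(a_t).
\end{aligned}$$
Apply (2.5) to each ordered pair and each $L\in\{2,L_0,\dots,L_n\}$, and use (2.2). □

**LEMMA 4.** *Fix $\theta\ne\eta$. Suppose the arms $V(\theta,\eta,i)$ in a menu $B$ have indices $i_1<\dots<i_q$, where $q\ge0$. Put $i_0=-1$ and $i_{q+1}=n$. Then*
$$R(B)\gtrsim U\sum_{h=0}^qr^{\,i_{h+1}-i_h-1}.$$

**PROOF.** We apply Theorem 1 with
$$M_h=\tfrac12L_{i_{h+1}},\qquad d_h=\varepsilon UM_h/L_{i_h+1},$$
where $\varepsilon>0$ is small and depends only on $k$. These weights have a sum of the required order. By (4.3) and $r\ge2$,
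$$\sum_{l\ge h}d_lJ_{M_l}(a)\lesssim\varepsilon U\sigma(a)^2/L_{i_h+1}.$$
It therefore suffices to verify, for every $a\in B$, that
$$g_\theta(a)+e^{-M_h}g_\eta(a)\gtrsim U\sigma(a)^2/L_{i_h+1}.$$
There are five cases.

1. If $a=V(\theta,\eta,i)$ with $i\le i_h$, then $\sigma\le\gamma_i$ and $g_\theta\ge U\gamma_i^2/L_{i_h+1}$.
2. If $a=V(\theta,\eta,i)$ with $i\ge i_{h+1}$, or $a=X(\theta)$ with $i=n$, then $e^{-M_h}g_\eta=U\gamma_i^2e^{L_i/2-M_h}\ge U\sigma^2$.
3. If $a=W$, then $\sigma\le kL_0/U$, so $g_\theta\ge U\sigma^2/(k^2L_0)$.
4. If $a=V(\theta,\zeta,i)$ with $\zeta\ne\eta$, then $k\ge3$ and $e^{-L_i/2}\le T^{-2}$. With (4.2) this gives $\sigma\le\gamma_i/T$, so $g_\theta\ge U\sigma^2$.
5. Any other arm is $V(\zeta,\zeta',i)$, or $X(\zeta)$ with $i=n$, for some $\zeta\ne\theta$. Here $\sigma\le\gamma_i$. The gap $g_\theta$ is $\gamma_i$ or, only when $k\ge3$, $\gamma_i/T$. In either event $g_\theta\ge\gamma_ie^{-L_i/2}=U\gamma_i^2$. □

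**PROOF OF THEOREM 4.** Let $|B|\le m$. By (4.2), every positive gap is at least $U\gamma_n^2$. So if $B$ omits some $X(\theta)$, then $R(B)\ge NU\gamma_n^2/k\gtrsim UT^2$.

Suppose, in case (a), that $B$ omits $W$. For the pair $(0,1)$, every remaining arm has $\sigma\le\max(g_0,g_1)\le\gamma_0$. Thus
$$c_0+e^{-2}c_1\gtrsim\sigma^2/\gamma_0\gtrsim UT^2J_2.$$
Theorem 1, with the single level $M_0=2$, again gives $R(B)\gtrsim UT^2$.

Every other menu contains at most $k(k-1)j-1$ arms of type $V$. Some ordered pair therefore has $q\le j-1$ in Lemma 4. The exponents in that lemma are nonnegative integers with sum $n-q$. We make two choices of $n$.

First take $n=j$, for which $r\ge2$ when $N$ is large. Some exponent is at least $1$, so $R(B)\gtrsim U\Lambda^{1/j}$. The menus with regret $\gtrsim UT^2$ also satisfy this bound. By Lemma 3,
$$R_m\gtrsim j^{-1}\Lambda^{1/j}(U+R^*).$$

Next take $n=\lfloor\log(\Lambda/16)\rfloor$, so that $e\le r\le e^2$. By the inequality of arithmetic and geometric means, the sum in Lemma 4 is at least
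$$(q+1)r^{(n-q)/(q+1)}\ge e^{-2}(q+1)(\Lambda/16)^{1/(q+1)}\ge e^{-2}j(\Lambda/16)^{1/j}.$$
The last step holds because $xy^{1/x}$ decreases in $x$ on $(0,\log y]$, and $q+1\le j\le\log(\Lambda/16)$. Since $j\Lambda^{1/j}\le T^2$, every menu now has $R(B)\gtrsim Uj\Lambda^{1/j}$. By Lemma 3,
$$R_m\gtrsim\frac j{\log T}\Lambda^{1/j}(U+R^*).$$
The better of the two choices proves the theorem. □

Theorems 2 and 4 give (1.1). Theorems 3 and 4 give the exponent $1/j$ for fixed $k$ and $j$, as well as the following criterion.

**THEOREM 5.** *Fix $k\ge2$ and let $m=m(N)$. Then $\rho_k(m)$ is bounded as $N\to\infty$ if and only if $\liminf m/\log\log N>0$.*

**PROOF.** The function $\rho_k$ is nonincreasing in $m$. If $m\ge\varepsilon\log T$, apply Theorem 3 with $j=\lfloor(m-k)/(k(k-1))\rfloor$, for which $T^{1/j}$ is bounded. Conversely, suppose $x=(\log T)/m\to\infty$ along a sequence. Theorem 4(a) with $j=m$ gives $\rho_k(m)\gtrsim x^{-1}e^{x/2}\to\infty$. □

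The remaining entry of the table concerns a single threshold.

**THEOREM 6.** *For large $N$, $\rho_2(2)\asymp\sqrt N$. The upper bound is attained by a two-interval design, and the lower bound by four Bernoulli arms.*

**PROOF.** Let $X$ and $Y$ be best under $H_0$ and $H_1$, respectively. We may assume that $\delta=g_1(X)+g_0(Y)$ is positive. The mean payoff of one of these arms, say $X$, differs by at least $\delta/2$ between the hypotheses. Its two distributions are then at least $\delta/2$ apart in total variation, so $J_2(X)\ge\delta^2/8$.

With $Z=Z^{01}$, choose $X$ when $e^{-Z_t/2}\le\delta\sqrt{N/8}$, and choose $Y$ otherwise. Since $J_2(Y)\ge1/N$, the regret is at most
$$\delta E_0\sum_t\beta^t\big(e^{-Z_t}1\{a_t=X\}+1\{a_t=Y\}\big)\le\sqrt{8N}\,E_0\sum_t\beta^te^{-Z_t/2}J_2(a_t)=\sqrt{8N}.$$

For the lower bound, put $\delta=N^{-1/2}$ and take the uniform prior. Let the success probabilities of four arms under $(H_0,H_1)$ be
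$$(\tfrac12,\tfrac12-\delta),\qquad(\tfrac12-\delta,\tfrac12),\qquad(\tfrac14,0),\qquad(0,\tfrac14).$$
Alternating the last two arms until a success reveals the hypothesis in at most eight days on average, so $R^*\le4$. A menu omitting either of the first two arms has regret at least $\delta N/2$. On the menu consisting of those two, $c_0+e^{-2}c_1\gtrsim\delta$, and $J_2\lesssim1/N$ by (4.1). Theorem 1 shows that its regret is also $\gtrsim\delta N=\sqrt N$. □
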